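# Sliding-Window Thompson Sampling Does Not Need the Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian sliding-window Thompson sampling (`γ-SWGTS`) addresses *non-stationary multi-armed bandits* (NS-MABs) by perturbing the mean of the $N$ recent rewards of each arm with noise of variance $1/(\gamma N)$. Its known guarantees require $\gamma$ to be small. We ask what happens for large $\gamma$, up to $\gamma=\infty$, where the algorithm is greedy. We prove upper bounds for *every* $\gamma\in(0,\infty]$ in arbitrary NS-MABs, assuming only bounded variance. We then consider abruptly changing environments with $K$ arms, $\Upsilon$ breakpoints, rewards in $[0,1]$, and gaps at least $\Delta$. For long horizons $T$, the worst-case regret under the best window has order
$$\sqrt{K\Upsilon T\Big(1+\frac{\ln(T/\Upsilon)}{\gamma\Delta}\Big)},$$
up to a factor of order $\sqrt{1+\min\{\ln K,\ln\log_2(2/\Delta)\}}$. Up to that factor, the greedy rule is minimax optimal, and it avoids the logarithm of the horizon present in the bounds for sliding-window, change-detection, and adversarial algorithms. If the window is replaced by periodic restarts, the same rule has linear regret.

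## I. Introduction

In a *multi-armed bandit*, a learner repeatedly pulls one of $K$ arms and sees only that arm's reward. The usual argument for exploration is the failure of the *greedy* rule: a few unlucky rewards can make the best arm look bad, after which it is never pulled again [1]. *Thompson sampling* (TS) prevents this by randomizing the estimates. When rewards change over time, the learner must also forget, most simply by keeping a *sliding window* of the last $\tau$ rounds [2], [3].

Fiandri, Metelli, and Trovò [4] analyze sliding-window TS in arbitrary NS-MABs through two quantities, the *unlearnable set* $\mathcal F_\tau$ and the *generalized gap* $\Delta_\tau$. For `γ-SWGTS` with $\lambda^2$-subgaussian rewards and $\gamma\le\min\{1/(4\lambda^2),1\}$, they bound the expected number of suboptimal pulls of each arm by
$$O\Big(|\mathcal F_\tau|+\frac{T\ln(\tau\Delta_\tau^2+e^6)}{\gamma\Delta_\tau^2\tau}+\frac T\tau\Big).\tag{1}$$
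The algorithm explores in two ways. The second term of (1) pays for the Gaussian noise, and the third pays for one pull of any arm that has vanished from the window. The second term disappears as $\gamma\to\infty$, but the restriction on $\gamma$ forbids this limit. *Is the noise needed at all, once there is a window?*

**Original Contributions.** We show that it is not, and we determine what the noise costs. After the related works (Section II), the setting (Section III), and the algorithms (Section IV), the paper proceeds as follows.

- In Section V, we bound the number of suboptimal pulls in terms of $\mathcal F_\tau$ and $\Delta_\tau$ for every $\gamma\in(0,\infty]$, for Bernoulli rewards and for rewards with bounded variance.
- In Section VI, we give nearly matching upper and lower regret bounds for every $\gamma$ in abruptly changing environments. For fixed $K$, the greedy rule has regret $O(\sqrt{\Upsilon T})$ with a constant independent of the gaps.
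- In Section VII, we show that this conclusion fails with restarts in place of the window, and also with infinite variance.

All proofs are in Appendices A and B. They do not use (1).

## II. Related Works

### A. Greedy and Under-Dispersed Algorithms

Without forgetting, the greedy rule has linear regret [1], and TS with an overly concentrated posterior can also fail [5]. Positive results rely on many arms [6] or on regularization over a finite horizon [7]. These works study the probability that a running mean never falls below a level, as we do. Keeping an arm until its running mean drops is a known strategy for infinitely many arms [8], and repeated one-sided tests go back to Page [9]. We show that a window makes the greedy rule behave like such a sequence of tests without being designed to.

### B. Non-Stationary Bandits

Garivier and Moulines [2] prove an $\Omega(\sqrt T)$ lower bound for abrupt changes. For fixed $K$ and gaps, the bounds for `SW-UCB` [2], sliding-window TS [4], `SW-LB-SDA` [10], and `GLR-klUCB` [11] have order $\sqrt{\Upsilon T\ln T}$. The bound for `CUSUM-UCB` [12] has order $\sqrt{\Upsilon T\ln(T/\Upsilon)}$. Adversarial methods need no gap condition and obtain $O(\sqrt{K\Upsilon T\ln(KT/\Upsilon)})$ [13], [14], and the knowledge of $\Upsilon$ can be removed up to logarithmic factors [15]. Under a gap condition, we replace the logarithm by $1+\ln\min\{K,\log_2(2/\Delta)\}$. Without such a condition, no window makes `SW-UCB` rate-optimal [16].

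The closest algorithm in spirit is `SW-LB-SDA`, which uses neither bonuses nor posterior samples. It does use subsampling and a growing number of forced pulls, and it is analyzed for exponential families. Heavy-tailed NS-MABs have been handled with robust estimators built from a moment bound [17], [18]. For bounded variance, we need only the empirical mean and no such knowledge.

## III. Problem Definition

There are $K\ge2$ arms and $T$ rounds. The rewards $X_{i,t}$ are independent, with laws fixed in advance and means $\mu_{i,t}$. At round $t$, the learner pulls $I_t$ and observes $X_{I_t,t}$. Let $i^*(t)\in\arg\max_i\mu_{i,t}$. The regret and the number of suboptimal pulls are
$$R_T:=\mathbb E\sum_{t=1}^T(\mu_{i^*(t),t}-\mu_{I_t,t}),\qquad M_T:=\sum_{t=1}^T\mathbb 1\{I_t\ne i^*(t)\}.$$

**Assumption III.1 (Bernoulli rewards).** Every $X_{i,t}$ is Bernoulli.

**Assumption III.2 (Bounded variance).** For some $\sigma>0$, every $X_{i,t}$ has variance at most $\sigma^2$.

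The second assumption covers $\lambda^2$-subgaussian rewards, with $\sigma=\lambda$. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, $C_0$ is a sufficiently large universal constant, and $1/\infty:=0$.

## IV. Algorithms

Let $W_t:=\{\max\{t-\tau,1\},\dots,t-1\}$. Let $N_{i,t}$ be the number of pulls of arm $i$ in $W_t$, and let $\hat\mu_{i,t}$ be their average reward. We write `γ-SWGTS` [4], [19] in index form.

> **Algorithm 1 (`γ-SWGTS`).** At each round $t$:
> 1. Draw independent standard Gaussians $Z_{1,t},\dots,Z_{K,t}$.
> 2. Set $\theta_{i,t}=+\infty$ if $N_{i,t}=0$, and $\theta_{i,t}=\hat\mu_{i,t}+Z_{i,t}/\sqrt{\gamma N_{i,t}}$ otherwise.
> 3. Pull the arm with the largest $\theta_{i,t}$, breaking ties by the smallest label.

We call the case $\gamma=\infty$ `SW-Greedy`. It is deterministic, its only parameter is $\tau$, and its choices do not change if all rewards are shifted or multiplied by a positive constant. In the upper bounds we take $\tau$ even.

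## V. Regret Analysis for the General Non-Stationary Environment

We use the quantities of [4] in the following form.

**Definition V.1 (Unlearnable set and generalized gap).** $\mathcal F_\tau$ is any set of rounds, and $\Delta_\tau$ any positive number, such that for all $t>\tau$ outside $\mathcal F_\tau$ and all $i\neq i^*(t)$,
$$\min_{s\in W_t}\mu_{i^*(t),s}-\max_{s\in W_t}\mu_{i,s}\ge\Delta_\tau .$$

**Theorem V.1 (General analysis, Bernoulli rewards).** *Under Assumption III.1, let $\gamma\in(0,\infty]$ and $\tau/\ln\tau\ge C_0(1+1/\gamma)K/\Delta_\tau^3$. Then*
$$\mathbb E[M_T]\le C\bigg(\underbrace{\frac{|\mathcal F_\tau|+\tau}{\Delta_\tau}}_{\text{(A)}}+\underbrace{\frac{KT\ln\tau}{\gamma\Delta_\tau^2\tau}}_{\text{(B)}}+\underbrace{\frac{KT}{\Delta_\tau\tau}}_{\text{(C)}}\bigg).$$

**Theorem V.2 (General analysis, bounded variance).** *Under Assumption III.2, let $\kappa:=1+\sigma^2/\Delta_\tau^2$. For every $\gamma\in(0,\infty]$ and every even $\tau$,*
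$$\mathbb E[M_T]\le C\kappa\bigg(\underbrace{|\mathcal F_\tau|+\tau}_{\text{(A)}}+\underbrace{\frac{KT\ln\tau}{\gamma\Delta_\tau^2\tau}}_{\text{(B)}}+\underbrace{\frac{\kappa^3KT}{\tau}}_{\text{(C)}}\bigg).$$

Term (A) is the time spent finding the optimal arm, at the start and after unlearnable rounds. Term (B) is the cost of the noise, and it vanishes for `SW-Greedy`. Term (C) is the cost of retrying forgotten arms. For Bernoulli rewards, the exploration cost per arm of `SW-Greedy` is smaller by a factor $\ln\tau/\Delta_\tau$ than in the bound of [4] for `Beta-SWTS`. In exchange, the coefficient of $|\mathcal F_\tau|$ is $1/\Delta_\tau$.

The intuition is as follows. Within one window, all the bad luck of the optimal arm is erased. Its new running mean then stays high with probability of order $\Delta_\tau$. If it does, the arm fills the window, and because the window slides, it never returns to a small sample. A suboptimal arm, in turn, is dropped as soon as its recent rewards fall behind, which takes $O(1/\Delta_\tau)$ pulls on average.

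Both theorems also apply to smoothly changing environments, with the values of $|\mathcal F_\tau|$ and $\Delta_\tau$ computed in [4, Section VII].

## VI. Regret Analysis for Abruptly Changing Environments

In the *general abruptly changing* setting of [4], the horizon consists of $\Upsilon+1$ phases. In each phase, the smallest mean of one arm exceeds the largest mean of every other arm by at least $\Delta$. We can take $\Delta_\tau=\Delta$ and let $\mathcal F_\tau$ consist of the first $\tau$ rounds of every phase but the first. Substituting in Theorem V.2 gives the following.

**Corollary VI.1.** *In this setting, under Assumption III.2, `SW-Greedy` with $\tau$ the smallest even integer at least $\sqrt{KT/(\Upsilon+1)}$ satisfies*
$$\mathbb E[M_T]\le C(1+\sigma^2/\Delta^2)^4\sqrt{K(\Upsilon+1)T}.$$

The algorithm knows neither $\sigma$ nor $\Delta$. In the classical piecewise-stationary setting, the gaps almost disappear from the bound.

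**Definition VI.1.** $\mathcal E(K,\Upsilon,\Delta)$ is the class of NS-MABs with rewards in $[0,1]$ in which the reward laws change in at most $\Upsilon$ rounds and every nonzero gap $\mu_{i^*(t),t}-\mu_{i,t}$ is at least $\Delta\in(0,1]$. We set
$$H:=1+\ln\min\{K,\log_2(2/\Delta)\}.$$

**Theorem VI.2 (Piecewise-stationary environments).** *Let $\gamma\in(0,\infty]$ and $\tau/\ln\tau\ge C_0(1+1/\gamma)(K/\Delta)^3$. On every instance of $\mathcal E(K,\Upsilon,\Delta)$,*
$$R_T\le C\Big((\Upsilon+1)H\tau+\frac{KT\ln\tau}{\gamma\Delta\tau}+\frac{KT}{\tau}\Big).$$

Our main result shows that the dependence on $\gamma$ is the true one.

**Theorem VI.3 (The cost of sampling).** *Let $\gamma\in(0,\infty]$, $\Upsilon\ge2$, $\Delta\le1/2$, and $\rho:=T/\Upsilon\ge3$. Assume that*
$$\sqrt\rho\ \ge\ C_0(1+1/\gamma)(K/\Delta)^3\ln\rho,\tag{2}$$
*and set $\Gamma:=1+\ln\rho/(\gamma\Delta)$. Then `γ-SWGTS` satisfies*
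$$c\sqrt{K\Upsilon T\,\Gamma}\ \le\ \inf_{\tau\ge1}\ \sup_{\mathcal E(K,\Upsilon,\Delta)}R_T\ \le\ C\sqrt{K\Upsilon T\,\Gamma H}.$$
*Moreover, every algorithm has regret at least $c\sqrt{K\Upsilon T}$ on some instance of the class.*

For `SW-Greedy` we have $\Gamma=1$. It is therefore minimax optimal up to constants when either $K$ or $\Delta$ is fixed, and within a factor $C\sqrt H$ in general. Under (2) we have $H\le1+\ln\log_2\rho$, so on this class the result improves on the adversarial bounds of Section II. Using $1+\ln K$ in place of $H$ gives a window that does not depend on $\Delta$.

For rewards in $[0,1]$, the analysis of [4] requires $\gamma\le1$. Under (2), every such $\gamma$ incurs $\Omega(\sqrt{K\Upsilon T\ln\rho/\Delta})$ regret, whatever the window. Since (2) allows $\Delta$ to be polynomially small in $\rho$, the advantage of the greedy rule can be polynomial in $\rho$.

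## VII. Restarts and Infinite Variance

Restarts are a common substitute for windows. Let `γ-RGTS` be Algorithm 1 with $W_t$ replaced by the earlier rounds of the current period, where the horizon is cut into periods of $\tau$ rounds.

**Proposition VII.1 (Restarts).** *There is a stationary two-armed instance with rewards in $[0,1]$ and gap $1/4$ on which `γ-RGTS` has $R_T\ge cT^{1-23/\gamma}$, for all $\gamma\in[32,\infty]$ and $2\le\tau\le T$.*

For $\gamma>46$, restarts are thus polynomially worse than a window. The second moment in Corollary VI.1 cannot be lowered either.

**Proposition VII.2 (Infinite variance).** *Let $\alpha\in(1,2)$, $T\ge48$, and $\tau\ge1$. There is a two-armed piecewise-stationary instance with at most one breakpoint, gaps at least $1/2$, and $\mathbb E|X_{i,t}|^\alpha\le2$ on which `SW-Greedy` has $R_T\ge cT^{1/\alpha}$.*

## VIII. Conclusions

A sliding window, with one pull for each forgotten arm, already provides enough exploration. The restriction on $\gamma$ in `γ-SWGTS` can be dropped, and in abruptly changing environments the noise is responsible for the factor $\sqrt{\ln(T/\Upsilon)/\Delta}$ in the regret. As in [2] and [4], tuning the window requires knowing $\Upsilon$. We do not know whether the factor $H$ is necessary, or how far condition (2) can be weakened.

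## Appendix A. Additional Lemmas

Write $\tau=2h$ and divide the rounds into *blocks* $B_k:=\{(k-1)h+1,\dots,kh\}$. For $k\ge3$, let $\bar B_k:=B_{k-2}\cup B_{k-1}\cup B_k$. If $t\in B_k$, then $W_t\subseteq\bar B_k$, and $W_t$ contains $B_{k-1}$ and all earlier rounds of $B_k$.

Let $\mathcal G_t$ be generated by the Gaussian draws and observed rewards up to round $t$. The noise $\xi_s:=X_{I_s,s}-\mu_{I_s,s}$ is centered given $\mathcal G_{s-1}$ and the draws of round $s$. For an interval $J$, let
$$N_i(J):=\sum_{s\in J}\mathbb 1\{I_s=i\},\qquad S_i(J):=\sum_{s\in J}\mathbb 1\{I_s=i\}\xi_s.$$
We use the following consequence of the AM–GM inequality, valid for $x>0$:
$$|z|\sqrt{N/\gamma}\le Nx/4+z^2/(\gamma x).\tag{3}$$

**Definition A.1 (Separated run).** A *separated run* consists of consecutive blocks $B_{k_0+1},\dots,B_{k_0+n}$ with $k_0\ge2$, a nonempty proper set of arms $A$, a number $\delta>0$, a set $\mathcal S$ of rounds of these blocks containing at least half of each, and levels $(y_t)_{t\in\mathcal S}$. All of these are deterministic. For $t\in\mathcal S$ and $s\in W_t$, we require
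$$\mu_{i,s}\ge y_t+\delta/2\quad(i\in A),\qquad \mu_{i,s}\le y_t-\delta/2\quad(i\notin A).$$
A round $t\in\mathcal S$ is *guarded* if $\max_{i\in A}\theta_{i,t}\ge y_t$.

Fix a separated run, and let $f$ be the number of its rounds outside $\mathcal S$. Let $g_k$ be the number of guarded rounds in $B_k$, and let $a_k$ be the number of pulls of arms of $A$ in $B_k$. Define
$$Z_k:=\max_{i,\ t\in B_k}|Z_{i,t}|,\qquad D_{i,k}:=\max_{J\subseteq\bar B_k}\Big\{|S_i(J)|-\frac\delta8N_i(J)\Big\},$$
$$\lambda_{i,k}:=\frac{8D_{i,k}}\delta+\frac{8Z_k^2}{\gamma\delta^2},\qquad\Lambda_k:=\sum_{i=1}^K(1+\lambda_{i,k}).$$
Here $J$ ranges over intervals, including the empty one, so $D_{i,k}\ge0$.

**Lemma A.1 (Takeover).** *For every block of the run and every realization:*

*(i) $a_k\ge g_k-\Lambda_k$;*

*(ii) if $a_{k-1}\ge\Lambda_k$, then every round of $\mathcal S\cap B_k$ is guarded, and hence $a_k\ge h/2-\Lambda_k$.*

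*Proof.* Let $t\in\mathcal S\cap B_k$. Call arm $i$ *misplaced* at $t$ if $i\in A$ and $\theta_{i,t}<y_t$, or if $i\notin A$ and $\theta_{i,t}\ge y_t$. A misplaced arm with $N:=N_{i,t}\ge1$ satisfies, by (3),
$$\frac{N\delta}2\le|S_i(W_t)|+Z_k\sqrt{N/\gamma}\le D_{i,k}+\frac{N\delta}8+\frac{N\delta}4+\frac{Z_k^2}{\gamma\delta}.$$
Hence every misplaced arm has $N_{i,t}\le\lambda_{i,k}$.

(i) An arm $i\notin A$ that is pulled in a guarded round is misplaced. The window of its last such pull in $B_k$ contains all its earlier pulls in $B_k$. It therefore has at most $1+\lambda_{i,k}$ such pulls. Sum over $i\notin A$.

(ii) If $t$ is not guarded, all arms of $A$ are misplaced, and so $a_{k-1}\le\sum_{i\in A}N_{i,t}<\Lambda_k$. ∎

**Lemma A.2 (Fluctuations).** *Let $K\le h$. The following hold conditionally on $\mathcal G_{(k-3)h}$.*

*(i) If the rewards lie in $[0,1]$, then $\Lambda_k\le64K(1+1/\gamma)\delta^{-2}\ln\tau$ with probability at least $1-\tau^{-2}$.*

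*(ii) Under Assumption III.2, for every $x>0$,*
$$\mathbb P\Big(\Lambda_k>K+\frac{64K\ln\tau}{\gamma\delta^2}+x\Big)\le\tau^{-2}+\frac{3072K\sigma^2h}{\delta^2x^2}.$$

*Proof.* A union bound gives $\mathbb P(Z_k^2>8\ln\tau)\le2Kh\tau^{-4}\le\tau^{-2}/2$.

(i) By Hoeffding's lemma applied round by round, $\exp(\pm\delta S_i(J)-\delta^2N_i(J)/8)$ has mean at most $1$. There are at most $12Kh^2\le\frac32\tau^3$ choices of sign, arm, and nonempty interval. By Markov's inequality, all $D_{i,k}$ are at most $6\delta^{-1}\ln\tau$, except with probability $\frac32\tau^{-3}\le\tau^{-2}/2$. The claim follows because $\delta\le1$ and $\ln\tau\ge1$.

(ii) $D_{i,k}$ is at most twice the maximum of $|S_i(J)|$ over initial segments $J$ of $\bar B_k$. Doob's $L^2$ inequality gives $\mathbb E[D_{i,k}^2]\le16\sigma^2\mathbb E[N_i(\bar B_k)]$. By Cauchy–Schwarz, $\mathbb E[(\sum_iD_{i,k})^2]\le48K\sigma^2h$. Apply Markov's inequality. ∎

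**Lemma A.3 (A fresh chance in every window).** *Let $t\in\mathcal S$ and $P_t:=\mathbb P(t\text{ is guarded}\mid\mathcal G_{t-\tau-1})$.*

*(i) Let $y_t\ge0$ and $r>0$. Suppose that each of $m$ arms $i\in A$ has an associated law $\nu_i$ on $[0,1]$, with mean at least $y_t+r$, that is stochastically dominated by the law of $X_{i,s}$ for all $s\in W_t$. Then $P_t\ge\frac12(1-(1-r)^m)$.*

*(ii) Under Assumption III.2, $P_t\ge1/(32(1+\sigma^2/\delta^2))$.*

*Proof.* Call $i\in A$ *sound* if $N_{i,t}=0$ or $\hat\mu_{i,t}\ge y_t$. Soundness is determined by $\mathcal G_{t-1}$, and a sound arm with $Z_{i,t}\ge0$ makes $t$ guarded. So $P_t$ is at least half the conditional probability that some arm is sound.

(i) Take independent uniform variables $U_{i,j}$, independent of $\mathcal G_{t-\tau-1}$ and of the Gaussian draws. From round $t-\tau$ on, generate the $j$-th reward of arm $i$ by applying the quantile function of its current law to $U_{i,j}$. This preserves the law of the process. The reward is at least the $U_{i,j}$-quantile $V_{i,j}$ of $\nu_i$.

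The rewards of arm $i$ in $W_t$ form an initial segment of this sequence. Thus $i$ is sound if all running means of $(V_{i,j})_{j\ge1}$ are at least $y_t$. By Lemma C.1 applied to $1-V_{i,j}$, this has probability at least $1-(1-y_t-r)/(1-y_t)\ge r$. These events are independent across the $m$ arms.

(ii) Fix $i\in A$. If $i$ is not sound, then $N_{i,t}\ge1$ and
$$-S_i(W_t)>\frac{\delta}{2}N_{i,t}\ge\frac\delta4+\frac{\delta}{4\sigma^2}\,\sigma^2N_{i,t}.$$
The conditional variances of the increments of $S_i$ over $W_t$, each given the past and the chosen arm, sum to at most $\sigma^2N_{i,t}$. By Lemma C.2, arm $i$ is sound with probability at least $\delta^2/(\delta^2+16\sigma^2)$. ∎

The next lemma is the core of the analysis. Its second step adapts the covering argument used to prove the maximal ergodic theorem (see [20]).

**Lemma A.4 (Expected number of pulls in a run).** *Let $K\le h$, $q\in(0,1]$, and $p\ge0$. Suppose that, for all $t\in\mathcal S$ and all blocks of the run,*
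$$P_t\ge q,\qquad\mathbb P(\Lambda_k>qh/8\mid\mathcal G_{(k-3)h})\le q/16,\qquad\mathbb P(\Lambda_k>h/4)\le p.\tag{4}$$
*Let $\varepsilon\ge\delta$, and let $L$ be a nonempty set of arms with $\mu_{i,s}\le y_t-\varepsilon/2$ for all $i\in L$, $t\in\mathcal S$, and $s\in W_t$. Assume one of the following:*

*(a) the rewards lie in $[0,1]$, $p\le1/h$, and $u:=1$;*

*(b) Assumption III.2 holds and $u:=2\sigma^2/\varepsilon$.*

*Then the number $M$ of pulls of arms of $L$ during the run satisfies*
$$\mathbb E[M]\le C\Big(\frac{h(1+pn)}q+\Big(1+\frac u\varepsilon\Big)(|L|n+f)+\frac{|L|n\ln\tau}{\gamma\varepsilon^2}\Big).$$

*Proof.* **Step 1: the set $A$ takes over and stays.** Let $v_k:=\mathbb P(a_k<h/4)$, and let $k_0+4\le k\le k_0+n$.

If $a_{k-4}\ge h/4$ and $\Lambda_{k-3},\dots,\Lambda_k\le h/4$, then four applications of Lemma A.1(ii) give $a_k\ge h/4$.

Next, condition on an arbitrary history $\mathcal G_{(k-4)h}$. Every $t\in B_{k-1}$ has $t-\tau-1\ge(k-4)h$, so $g_{k-1}$ has conditional mean at least $qh/2$. Since $g_{k-1}\le h$, we have $g_{k-1}\ge qh/4$ with probability at least $q/4$. By (4), with probability at least $q/8$ this holds together with $\Lambda_{k-1},\Lambda_k\le qh/8$. In that case Lemma A.1(i) gives $a_{k-1}\ge qh/8\ge\Lambda_k$, and Lemma A.1(ii) gives $a_k\ge h/4$.

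The two observations yield $v_k\le(1-q/8)v_{k-4}+4p$. Summing over $k$ and bounding the first four terms by $1$, we get $\sum_{k=k_0}^{k_0+n}v_k\le32(1+pn)/q$.

Call a block $B_k$ of the run *calm* if $a_{k-1}\ge h/4\ge\Lambda_k$. In a calm block, every round of $\mathcal S$ is guarded. The number $U$ of blocks that are not calm satisfies
$$\mathbb E[U]\le33(1+pn)/q.\tag{5}$$

**Step 2: covering the pulls in calm blocks.** Define
$$\eta_s:=\max\{\xi_s,-u\}-\varepsilon/4,\qquad Y_k:=\sum_{s\in B_k}\mathbb 1\{I_s\in L\}\,\eta_s.$$
Given the past and $I_s$, the mean of $\eta_s$ is at most $-\varepsilon/8$. Indeed, in case (a) the truncation has no effect. In case (b) it adds at most $\sigma^2/(4u)=\varepsilon/8$, because $(x-u)^+\le x^2/(4u)$. Hence
$$\mathbb E\Big[\sum_kY_k\Big]\le-\frac\varepsilon8\,\mathbb E[M].\tag{6}$$
We now bound $\sum_kY_k$ from below on every realization.

Fix a maximal stretch $R$ of consecutive calm blocks, starting with $B_{k_1}$, and an arm $i\in L$. Partition the pulls of $i$ in $R$ into groups, working backward in time. The latest unassigned pull $t$ is the *head* of a new group. If $t\notin\mathcal S$, the group is $\{t\}$. Otherwise, it consists of $t$ and all pulls of $i$ in $W_t\cap R$.

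Every head has $\eta_t\ge-(u+\varepsilon)$. A head $t\in\mathcal S\cap B_k$ is guarded, so $\theta_{i,t}\ge y_t$. Together with (3), this gives
$$S_i(W_t)-\frac\varepsilon4N_{i,t}\ \ge\ \frac\varepsilon4N_{i,t}-Z_k\sqrt{N_{i,t}/\gamma}\ \ge\ -\frac{Z_k^2}{\gamma\varepsilon},$$
which also holds when $N_{i,t}=0$. If $W_t\subseteq R$, the other members of the group therefore contribute at least $-Z_k^2/(\gamma\varepsilon)$ to the sum of the $\eta_s$.

Only the last group formed can use a window that starts before $R$. For that group, $W_t\setminus R$ is an interval in $\bar B_{k_1}$. Since $\varepsilon\ge\delta$, removing it lowers the bound by at most $D_{i,k_1}$. Moreover, $\sum_iD_{i,k_1}\le\delta\Lambda_{k_1}/8\le\varepsilon h$.

Within $R$, the heads of arm $i$ that lie in $\mathcal S$ are more than $\tau$ apart, so each block contains at most one. Over all arms and stretches, at most $f$ heads lie outside $\mathcal S$. There are at most $U+1$ stretches. Consequently,
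$$\sum_{k\text{ calm}}Y_k\ge-(u+\varepsilon)(|L|n+f)-\frac{|L|}{\gamma\varepsilon}\sum_kZ_k^2-\varepsilon h(U+1).\tag{7}$$

**Step 3: the remaining blocks.** Let $\Xi_k:=\sum_{i\in L}S_i(B_k)$. Every block satisfies
$$Y_k\ge\Xi_k-\varepsilon h/4\ge-2\varepsilon h-(|\Xi_k|-\varepsilon h)^+.\tag{8}$$
We claim that $\mathbb E[(|\Xi_k|-\varepsilon h)^+]\le u$. In case (b), this mean is at most $\mathbb E[\Xi_k^2]/(4\varepsilon h)\le\sigma^2/(4\varepsilon)$. In case (a), we have both $|\Xi_k|\le h$ and $|\Xi_k|\le\delta(\Lambda_k+h)/8$. The positive part then vanishes unless $\Lambda_k>h/4$, so its mean is at most $hp\le1$.

Applying (8) to the blocks that are not calm, and combining with (6) and (7), we obtain
$$\frac\varepsilon8\mathbb E[M]\le(u+\varepsilon)(|L|n+f)+\frac{|L|}{\gamma\varepsilon}\sum_k\mathbb E[Z_k^2]+3\varepsilon h(\mathbb E[U]+1)+un.$$
Finally, use (5) and $\mathbb E[Z_k^2]\le C\ln(2Kh)\le C\ln\tau$. ∎

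The last two lemmas serve the lower bounds. Both use deterministic rewards.

**Lemma A.5 (Long windows).** *Let $\Upsilon\ge2$, $\min\{\tau,T/2\}\ge24$, and $\gamma\in(0,\infty]$. On some instance of $\mathcal E(K,\Upsilon-1,1/2)$, `γ-SWGTS` has $R_T\ge c\min\{\Upsilon\tau,T\}$.*

*Proof.* Let $\ell:=\min\{\tau,\lfloor T/2\rfloor\}$. Start the horizon with $r:=\min\{\lfloor\Upsilon/2\rfloor,\lfloor T/(2\ell)\rfloor\}$ cycles of $2\ell$ rounds. Arm 1 pays $1$ in the first half of each cycle and $0$ at all other times. Arm 2 always pays $1/2$, and the other arms pay $0$. There are $2r-1$ breakpoints.

Consider a cycle. If arm 1 is pulled fewer than $3\ell/4$ times in the first half, the regret there is at least $\ell/8$.

Otherwise, consider the first $\lfloor\ell/4\rfloor$ rounds of the second half. Their windows contain no round before the cycle, because either $\ell=\tau$ or $r=1$. Each such window contains more than $\ell/2$ ones and fewer than $\ell/4$ zeros from arm 1, so $\hat\mu_{1,t}>1/2$. When $N_{2,t}\ge1$, the symmetry of the noise implies that arm 2 is pulled with conditional probability at most $1/2$. At most one of these rounds has $N_{2,t}=0$ and $I_t=2$. The expected regret is thus at least $\frac12(\frac12\lfloor\ell/4\rfloor-1)\ge\ell/32$.

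Summing over the cycles gives $R_T\ge r\ell/32\ge c\min\{\Upsilon\tau,T\}$. ∎

**Lemma A.6 (Short windows).** *Let $\gamma<\infty$, $\tau\le T/2$, and $\rho>1$. If arm 1 always pays $1$ and all other arms pay $1-\Delta$, then `γ-SWGTS` has*
$$R_T\ge c\min\Big\{\Delta T\rho^{-1/4},\ \frac{KT\ln\rho}{\gamma\Delta\tau}\Big\}.$$

*Proof.* Let $n:=\ln\rho/(4\gamma\Delta^2)$ and $b:=\min\{(K-1)n,\tau\}$. Suppose that $t>\tau$ and that $W_t$ contains fewer than $b$ suboptimal pulls. Then $N_{1,t}\ge1$, and some $i\ne1$ has $N_{i,t}<n$. If $Z_{1,t}\le0$ and $Z_{i,t}>\Delta\sqrt{\gamma n}$, arm 1 is not pulled. Since $\mathbb P(Z>x)\ge ce^{-x^2}$ for $x\ge0$, this has conditional probability at least $\pi:=c\rho^{-1/4}$.

Each pull belongs to at most $\tau$ windows, so at most $\tau M_T/b$ windows contain $b$ or more suboptimal pulls. Therefore
$$\mathbb E[M_T]\ge\pi\big(T/2-\tau\mathbb E[M_T]/b\big),$$
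which implies $\mathbb E[M_T]\ge\frac T4\min\{\pi,b/\tau\}$. Multiply by $\Delta$. ∎

## Appendix B. Proofs

### Proof of Theorems V.1 and V.2

Let $\delta:=\Delta_\tau$. Call a complete block $B_k$ with $k\ge3$ *regular* if at least half of its rounds lie outside $\mathcal F_\tau$. At most $3h+2|\mathcal F_\tau|$ rounds lie outside regular blocks. The regular blocks form at most $1+2|\mathcal F_\tau|/h$ maximal sequences of consecutive blocks.

Fix one such sequence, and let $\mathcal S$ be the set of its rounds outside $\mathcal F_\tau$. If $t<t'$ lie in $\mathcal S$, in the same or adjacent blocks, then $t-1\in W_t\cap W_{t'}$. Both $i^*(t)$ and $i^*(t')$ are strictly best at round $t-1$, so they coincide. Hence a single arm $i^*$ is optimal on all of $\mathcal S$.

The sequence is therefore a separated run with $A=\{i^*\}$ and $y_t=\min_{s\in W_t}\mu_{i^*,s}-\delta/2$. Let $L$ consist of all other arms, and let $\varepsilon=\delta$. Every suboptimal pull in the run is a pull of an arm of $L$ or occurs in $\mathcal F_\tau$. Over all runs, the values of $n$ sum to at most $T/h$ and the values of $f$ to at most $|\mathcal F_\tau|$. Whenever Lemma A.4 applies, it gives
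$$\mathbb E[M_T]\le C\Big(\frac{|\mathcal F_\tau|+\tau+pT}q+\Big(1+\frac u\delta\Big)\Big(\frac{KT}\tau+|\mathcal F_\tau|\Big)+\frac{KT\ln\tau}{\gamma\delta^2\tau}\Big).\tag{9}$$

*Theorem V.1.* The condition on $\tau$ ensures $K\le h$. Apply Lemma A.3(i) with $m=1$, $r=\delta/2$, and the Bernoulli law of mean $y_t+\delta/2$. It allows $q=\delta/4$. The condition on $\tau$ also makes the bound of Lemma A.2(i) at most $qh/8$, and it gives $\tau^{-2}\le q/16$. So (4) holds with $p=\tau^{-2}$, and (9) with $u=1$ is the claim.

*Theorem V.2.* If $\tau<C_0K\kappa(\kappa^3+\ln\tau/(\gamma\delta^2))$, the claimed bound exceeds $T$ for $C\ge C_0$. Otherwise, take $q=1/(32\kappa)$, as allowed by Lemma A.3(ii). We have
$$K+\frac{64K\ln\tau}{\gamma\delta^2}\le\frac{qh}{16}.$$
Lemma A.2(ii) with $x=qh/16$ bounds the second probability in (4) by $CK\kappa^3/\tau\le q/16$. With $x=h/8$, it bounds the third by $p=CK\kappa/\tau$. Since $1+u/\delta\le2\kappa$, inequality (9) gives the claim. ∎

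### Proof of Theorem VI.2

Fix a phase, with best mean $\mu^*$ and gaps $\Delta_i$. The $n$ blocks $B_k$ for which $\bar B_k$ lies inside the phase cover all but at most $2\tau$ of its rounds. Divide the suboptimal arms into the classes
$$L_j:=\{i:2^{-j}<\Delta_i\le2^{1-j}\},\qquad j\ge1.$$
At most $\min\{K,\log_2(2/\Delta)\}$ classes are nonempty. We apply Lemma A.4 to each of them, with a different set $A$.

Fix a nonempty $L_j$. Let $\varepsilon:=2^{-j}\ge\Delta/2$ and $\delta:=\varepsilon/(4K)$. Cut $(\varepsilon/4,\varepsilon/2]$ into $K$ half-open intervals of length $\delta$. One of them contains no gap; let $x$ be its midpoint. Set $A:=\{i:\Delta_i<x\}$ and $y_t:=\mu^*-x>0$, and let $\mathcal S$ contain all rounds of the $n$ blocks. This is a separated run with $f=0$, and the arms of $L_j$ have means at most $y_t-\varepsilon/2$.

Let $m_j\ge1$ be the number of arms with $\Delta_i\le\varepsilon/8$. Their means are at least $y_t+\varepsilon/8$. By Lemma A.3(i) and the inequality $1-e^{-z}\ge\frac12\min\{1,z\}$, we may take
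$$q:=\tfrac14\min\{1,m_j\varepsilon/8\}\ge\varepsilon/32.$$
The bound of Lemma A.2(i) equals $1024K^3(1+1/\gamma)\varepsilon^{-2}\ln\tau$. By the condition on $\tau$, it is at most $qh/8$, and also $K\le h$ and $\tau^{-2}\le q/16$. So (4) holds with $p=\tau^{-2}$.

Each pull of an arm of $L_j$ costs at most $2\varepsilon$, and $\varepsilon/q\le4\varepsilon+32/m_j$. By Lemma A.4(a), the regret due to $L_j$ in these blocks is at most
$$C\Big(h\Big(2^{-j}+\frac1{m_j}\Big)+|L_j|\,n\Big(1+\frac{\ln\tau}{\gamma\Delta}\Big)\Big).$$

The number $m_j$ counts an optimal arm and all arms of the classes $L_{j'}$ with $j'\ge j+4$. If we order the nonempty classes by increasing gap, the $r$-th one therefore has $m_j\ge\max\{1,r-3\}$. Hence $\sum_j1/m_j\le3+H$, where the sum is over nonempty classes. Summing over the classes, and then over the at most $\Upsilon+1$ phases, proves the theorem. ∎

### Proof of Theorem VI.3

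*Upper bound.* Let $\tau$ be the smallest even integer at least $\sqrt{K\rho\Gamma/H}$. We have $H\le K$, and (2) gives $K\Gamma\le\sqrt\rho$. Thus $\sqrt\rho\le\tau\le\rho$, and $\tau/\ln\tau\ge\sqrt\rho/\ln\rho$. By (2), Theorem VI.2 applies and gives
$$R_T\le C(\Upsilon H\tau+KT\Gamma/\tau)\le C\sqrt{K\Upsilon T\Gamma H}.$$

*Lower bound for every algorithm.* We use the hidden-interval argument of [2]. Let $m:=\lfloor\sqrt{\rho/K}\rfloor\ge1$ and $\ell:=\lfloor\sqrt{K\rho}\rfloor$. Start the horizon with $\lfloor\Upsilon/2\rfloor$ segments, each made of $m$ slots of $\ell$ rounds. By default, arm 1 pays $1/2$ and the others pay $0$. Independently in each segment, with probability $1/2$, choose uniformly a slot and an arm $i\neq1$, and let that arm pay $1$ in that slot. All these instances belong to the class.

Condition on the algorithm's internal randomness and on the earlier segments. Let $n$ be the number of pulls of arms other than 1 in the current segment when it is not modified.

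- If $n\ge(K-1)m/2$, the expected regret in the segment is at least $(K-1)m/8$.
- Otherwise, at least half of the arm–slot pairs are never tried. With probability at least $1/4$, one of them is modified and goes unnoticed. The expected regret is then at least $\ell/8$.

Both quantities are at least $c\sqrt{K\rho}$. Summing over the segments, some instance has regret at least $c\sqrt{K\Upsilon T}$.

*Lower bound for `γ-SWGTS`.* By the previous part, it suffices to treat $\gamma<\infty$ and to prove, for every $\tau$, a lower bound $cQ$ with
$$Q:=\sqrt{K\Upsilon T\ln\rho/(\gamma\Delta)}.$$
Condition (2) implies $Q\le\Delta T\rho^{-1/4}\le T$ and $T\ge48$.

- If $\tau\le T/2$ and $\Upsilon\tau\le Q$, Lemma A.6 gives regret at least $c\min\{Q,Q^2/(\Upsilon\tau)\}=cQ$.
- Otherwise, if $\tau\ge24$, Lemma A.5 gives regret at least $c\min\{\Upsilon\tau,T\}\ge cQ$.
- In the remaining case, $Q<\Upsilon\tau<24\Upsilon\le24\sqrt{K\Upsilon T}$, and the previous part suffices. ∎

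### Proof of Proposition VII.1

Let arm 1 be Bernoulli with mean $3/4$, and let arm 2 always pay $1/2$. Set $n:=\max\{1,\lceil16\ln(2\tau)/\gamma\rceil\}$, so that $n\le\tau/2$. In a given period, the first $n$ rewards of arm 1 are zero with probability $4^{-n}$.

On this event, an $(n+1)$-th pull of arm 1 can occur only in a round where the two counts are $n$ and $j$, for some $1\le j\le\tau$. Each $j$ arises at most once. In that round, arm 1 is pulled with probability at most $\frac12e^{-\gamma\min\{n,j\}/16}$. These probabilities sum to at most $\frac12(\sum_{j\ge1}e^{-2j}+\frac12)<\frac12$.

Hence each of the $\lfloor T/\tau\rfloor$ complete periods has expected regret at least $4^{-n}\tau/16$. Since $16\ln4<23$, we have $4^{-n}\ge\frac14(2T)^{-23/\gamma}$, and the claim follows. ∎

### Proof of Proposition VII.2

If $\tau>\min\{24T^{1/\alpha},T/2\}$, apply Lemma A.5 with $K=\Upsilon=2$.

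Otherwise, let arm 2 pay $0$. Let arm 1 pay $-\tau$ with probability $\pi:=\tau^{-\alpha}/4$, and $1$ otherwise. Its mean is at least $1/2$, and its absolute moment of order $\alpha$ is at most $2$. After a reward $-\tau$, the window sum of arm 1 is negative for $\tau$ rounds, and arm 2 is pulled in all of them. These stretches are disjoint, so
$$\mathbb E[M_T]\ge\tau\pi\,(T-\tau-\mathbb E[M_T]).$$
Since $\tau\pi\le1/4$ and $\tau\le T/2$, we obtain $R_T\ge\frac12\mathbb E[M_T]\ge T\tau^{1-\alpha}/20\ge cT^{1/\alpha}$. ∎

## Appendix C. Auxiliary Lemmas

We use two known inequalities.

**Lemma C.1 (Maximal ergodic inequality, see [20]).** *If $V_1,V_2,\dots$ are i.i.d., nonnegative, and integrable, then for every $x>0$,*
$$\mathbb P\Big(\sup_{n\ge1}\frac1n\sum_{j\le n}V_j>x\Big)\le\frac{\mathbb E[V_1]}x.$$

**Lemma C.2 (Dubins and Savage [21]).** *Let $(S_n)$ be a square-integrable martingale with $S_0=0$, and let $V_n$ be the sum of the conditional variances of its first $n$ increments. Then, for all $a,b>0$,*
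$$\mathbb P(\exists n:\ S_n\ge a+bV_n)\le\frac1{1+ab}.$$
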